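# A HYBRID MAXIMUM PRINCIPLE WITHOUT TRANSVERSALITY FOR PARABOLIC PDES SWITCHED BY A CONTROLLABLE SCALAR SENSOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study tracking problems with unconstrained distributed controls for semilinear parabolic equations whose mode is selected by thresholds on one linear functional of the state. We assume that the reaction terms are Lipschitz and continuously differentiable, that the control acts on the functional in every mode, and that the weight of the functional lies in the domain of a power $A^\beta$, $0<\beta\le1$, of the elliptic operator. Then every strong local minimizer satisfies a hybrid maximum principle in normal form. The minimizer may touch a threshold, slide along it, or switch infinitely often. The principle also covers an extended problem, which always has a solution and has the same optimal value. We deduce that switches can accumulate at a positive time only if two continuous tangential Hamiltonians coincide there. We also show that the time transformation method with $N$ major intervals, and up to two switches inside each, has error $O(N^{-\beta})$ in the optimal value. For linear equations with ordered actuators we obtain existence for the original problem and conditions on the data that restrict Zeno behavior.

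## 1. Introduction

In many diffusion processes the state decides which law is in force. A heating device may pass to a different element when the mean temperature exceeds a limit, and a bacterial population may alternate between activity and dormancy [17]. The right-hand side of such a system is discontinuous in the state, so the usual derivation of optimality conditions breaks down.

For ordinary differential equations this difficulty is addressed by hybrid maximum principles [8, 19]. For modes attached to regions of the state space, Barles, Briani and Trélat [3] treat trajectories made of finitely many arcs, and Bayen, Bouali and Bourdin [4] treat transversal crossings. For the time crisis problem, Bayen, Boumaza and Rapaport [5] replace transversality by a boundedness condition along a regularizing sequence. These hypotheses concern the unknown solution or its approximations.

For partial differential equations, Rüffler and Hante [16] and Court, Kunisch and Pfeiffer [6] derive optimality conditions when the switching times are decision variables. Münch [15] considers a Lipschitz continuous hysteresis operator.

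The work closest to ours is that of Hante and Kuchler [11] on linear parabolic equations with implicit switching. Assuming transversality and finitely many switches, they use the time transformation of [9] to pass to a problem with vanishing constraints [11, Lemma 2]. They then prove existence and derive optimality conditions for a regularized and penalized surrogate [11, Lemma 5 and (71)]. They name a hybrid maximum principle for PDEs as an open problem.

We prove such a principle for the original problem, and we allow mode dependent reaction terms. Both hypotheses on the trajectories are removed. In their place we require that the control influences the sensor in every mode and that the sensor weight has some positive fractional regularity. The model example and the numerical instance of [11] meet these requirements. Under them we obtain the following results.

- Theorem 1 gives an adjoint equation, a minimum condition, an absolutely continuous Hamiltonian, and a comparison of the adjacent modes at every positive contact time. It also shows that optimal controls are bounded in $L^2(\Omega)$ away from $t=0$.
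- Theorem 2 locates the positive times at which Zeno behavior is possible and gives a criterion for transversal crossing.
- Theorem 3 bounds the error of the time transformation method, with two switches per major interval, by $CN^{-\beta}$. For $\beta=1$ the exponent cannot be improved.
- Corollary 1 gives existence for linear equations with ordered actuators, and restricts Zeno behavior for two classes of sensors.

The proofs use the sensor signal as a control variable. The switching rule then constrains only a scalar function, and the PDE acquires a feedback term of lower order.

Several ingredients are borrowed. Obtaining the Hamiltonian identity from a change of time is classical; see [8] and, for parabolic equations, [6]. Its use for bounding minimizers of discontinuous problems comes from the calculus of variations [1, 7]. Mixed and tangential dynamics on an interface, and tangential Hamiltonians, come from the Hamilton–Jacobi theory of regional control [2, 10]. Mode insertion appears in [16], and rounding that preserves interval means is in the spirit of [12]. An additional obstacle here is that both the sensor velocity and the Hamiltonian contain the unbounded term $Ay$.

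Section 2 states the problem, and Section 3 contains two reformulations. The maximum principle is proved in Section 4. Section 5 draws the consequences and gives examples. Section 6 lists what remains open.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain, $T>0$ and $Q=\Omega\times(0,T)$. We write $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$, and $V=H^1_0(\Omega)$. We abbreviate $L^2(0,T;W)$ by $L^2(W)$, and similarly for other spaces. The norm of $L^2(H)$ is $\|\cdot\|$.

Let $A$ be the Dirichlet realization of a symmetric, uniformly elliptic operator in divergence form, with bounded coefficients and nonnegative zeroth order term. Its fractional power spaces are denoted by $H_\rho$, $\rho\in\mathbb R$, with norms $|x|_\rho=|A^\rho x|$. Thus $H_{1/2}=V$.

Fix $-\infty=\theta_0<\theta_1<\dots<\theta_D=\infty$ and put $\Theta=\{\theta_1,\dots,\theta_{D-1}\}$. Let $R(s)=d$ for $\theta_{d-1}<s\le\theta_d$, and let $K_d$ be the closure of $R^{-1}(d)$. Given $\gamma>0$, $y_0\in V$ and $y_{dis}\in L^2(Q)$, we consider

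$$
\begin{aligned}
&\min\ \tfrac12\|y-y_{dis}\|^2+\tfrac\gamma2\|u\|^2\\
&\text{s.t.}\quad y'+Ay=F_{d(t)}(y)+B_{d(t)}u,\qquad y(0)=y_0,\qquad d(t)=R(Sy(t)),
\end{aligned}\tag{1}
$$

over $u\in L^2(H)$ and $y\in Y:=H^1(H)\cap L^2(H_1)$. The following assumption is in force throughout.

**Assumption 1.**

i) Each $F_d:H\to H$ is Lipschitz, and is continuously differentiable as a map from $V$ to $H$. Each $B_d$ belongs to $\mathcal L(H)$.

ii) $Sy=(\sigma,y)$ with $\sigma\in H_\beta$ for some $\beta\in(0,1]$.

iii) $b_d:=B_d^*\sigma\neq0$ for every $d$.

By i), the derivatives $F_d'(y)$, $y\in V$, extend to uniformly bounded operators on $H$.

**Example 1.** In [11] one has $F_d=0$ and $B_du=\alpha_du$ with $\alpha_d\in L^\infty(\Omega)$. The model example there uses $\sigma=1$ and characteristic functions $\alpha_d$ of subdomains. Then iii) holds. So does ii), for every $\beta<1/4$, because $H_\beta=H^{2\beta}(\Omega)$ in this range [14]. Condition i) also admits superposition operators generated by $C^1$ functions with bounded derivative.

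We set $X=H_{1-\beta}$ and, for $y\in X$,

$$a(y)=(A^\beta\sigma,A^{1-\beta}y),\qquad c_d(y)=a(y)-SF_d(y),\qquad m_d=|b_d|^2 .$$

Note that $a(y)=SAy$ for $y\in H_1$.

We use the following standard facts [13, 14, 18]. For $\rho\ge0$,

$$\|A^\rho e^{-tA}\|_{\mathcal L(H)}\le Ct^{-\rho}.\tag{2}$$

For every real $\rho$, the operator $(\Lambda k)(t)=\int_0^te^{-(t-\tau)A}k(\tau)\,d\tau$ maps $L^2(H_\rho)$ boundedly into $L^2(H_{\rho+1})\cap H^1(H_\rho)$. This space embeds into $C([0,T];H_{\rho+1/2})$. The function $t\mapsto e^{-tA}y_0$ belongs to $Y$. Finally, $Y$ embeds compactly into $L^2(X)$ and into $C([0,T];H)$.

**Lemma 1.**

i) *Let $g:(0,T)\times X\to H$ be measurable in $t$ and uniformly Lipschitz in its second argument, with $g(\cdot,0)\in L^2(H)$. Then $y'+Ay=g(t,y)$, $y(0)=y_0$, has exactly one solution in $Y$.*

ii) *Let $k\in L^2(H)$ and $\eta\in Y$ satisfy $\eta(0)=0$ and $|\eta'+A\eta-k|\le M|\eta|_X$ a.e. Then, with $C$ independent of $k$ and $\eta$,*

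$$\|\eta\|_{L^2(X)}\le C\|\Lambda k\|_{L^2(X)},\qquad |\eta(t)|_X\le C\int_0^t(t-\tau)^{\beta-1}|k(\tau)|\,d\tau\quad\text{a.e.}\tag{3}$$

*Proof.* Let $(\mathcal I\phi)(t)=\int_0^t(t-\tau)^{\beta-1}\phi(\tau)\,d\tau$. By (2), $|\Lambda k|_X\le C\mathcal I|k|$. The power $\mathcal I^j$ has the convolution kernel $\Gamma(\beta)^jt^{j\beta-1}/\Gamma(j\beta)$. Hence some iterate of $y\mapsto e^{-\cdot A}y_0+\Lambda g(\cdot,y)$ is a contraction on $L^2(X)$. Its fixed point lies in $Y$, which proves i).

In ii) we have $|\eta|_X\le|\Lambda k|_X+CM\mathcal I|\eta|_X$. Iteration gives
$$|\eta|_X\le\sum_{j\ge0}(CM\mathcal I)^j|\Lambda k|_X.$$
The series converges in $\mathcal L(L^2(0,T))$, and its product with $\mathcal I$ has a kernel bounded by $Ct^{\beta-1}$. Both estimates follow. □

## 3. Reformulations

Problem (1) need not have a solution; see Example 2. We first embed it into a problem that does. We then change variables so that the switching rule is separated from the PDE.

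### 3.1. Transformation from implicit switching to mode weights

**Definition 1.** A *pattern* $(s,\lambda)$ consists of $s\in H^1(0,T)$ with $s(0)=Sy_0$ and measurable weights $\lambda_1,\dots,\lambda_D\ge0$ with sum $1$, such that $s\in K_d$ a.e. on $\{\lambda_d>0\}$. It is *pure* if the weights take only the values $0$ and $1$. It is *ordinary* if $\lambda_{R(s(t))}(t)=1$ a.e. A time with $s(t)\in\Theta$ is a *contact time*.

Outside the contact times, $\lambda$ is determined by $s$. At almost every contact time, $s'=0$. If $\pi_d$ denotes the projection of $\mathbb R$ onto $K_d$, every pattern therefore satisfies

$$\lambda_ds'=(\pi_d\circ s)'\quad\text{a.e.}\tag{4}$$

**Definition 2.** A *process* $(y,\lambda,u)$ consists of $y\in Y$, a pattern $(s,\lambda)$ with $s=Sy$, and measurable controls $u_1,\dots,u_D$ with $\sqrt{\lambda_d}\,u_d\in L^2(H)$, such that

$$y'+Ay=\sum_d\lambda_d\big(F_d(y)+B_du_d\big),\qquad y(0)=y_0,\tag{5a}$$

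$$(b_d,u_d)-c_d(y)=s'\quad\text{a.e. on }\{\lambda_d>0\}.\tag{5b}$$

Values of $u_d$ on $\{\lambda_d=0\}$ are ignored. A process is pure or ordinary if its pattern is.

Condition (5b) says that all active modes produce the same sensor velocity. For pure patterns it follows by applying $S$ to (5a). The ordinary processes are thus exactly the admissible points of (1). The *extended problem* is

$$J^*:=\inf\Big\{J=\tfrac12\|y-y_{dis}\|^2+\tfrac\gamma2\sum_d\int_0^T\lambda_d|u_d|^2dt\ :\ (y,\lambda,u)\text{ is a process}\Big\}.\tag{6}$$

A *strong local minimizer* of (6) is a process with minimal cost among all processes whose states are sufficiently close to its own in $C([0,T];H)$. For (1) we use the same definition within the ordinary processes.

### 3.2. Transformation of the sensor signal into a control

Let $P_d$ be the orthogonal projection onto $b_d^\perp$. For $y\in X$, $v\in\mathbb R$ and $w\in b_d^\perp$ put

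$$U_d(y,v,w)=w+\frac{v+c_d(y)}{m_d}\,b_d,\qquad f_d=F_d(y)+B_dU_d,\qquad L_d=\tfrac\gamma2|U_d|^2.\tag{7}$$

**Lemma 2.** *Let $(s,\lambda)$ be a pattern, and let $w_d$ take values in $b_d^\perp$ with $\sqrt{\lambda_d}\,w_d\in L^2(H)$. Then*

$$y'+Ay=\sum_d\lambda_df_d(y,s',w_d),\qquad y(0)=y_0,\tag{8}$$

*has a unique solution $y\in Y$. It satisfies $Sy=s$, and with $u_d=U_d(y,s',w_d)$ it forms a process. Every process arises in this way.*

*Proof.* Lemma 1 gives the solution. From $Sf_d(y,v,w)=v+a(y)$ we get $(Sy)'=s'$, hence $Sy=s$. Condition (5b) holds by (7). Conversely, for a given process, (5b) says that $u_d=U_d(y,s',P_du_d)$. □

In particular, every $H^1$ function starting at $Sy_0$ is the sensor signal of an admissible point of (1). Under Assumption 1 and for $D\ge2$, transversality and finiteness of the number of switches therefore cannot hold for all admissible points.

**Lemma 3.** *Problem (6) has a global minimizer.*

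*Proof.* Processes exist by Lemma 2. Let $(y^j,\lambda^j,u^j)$ be a minimizing sequence and put $\mu^j_d=\lambda_d^ju_d^j$. Then $\mu_d^j$ is bounded in $L^2(H)$, and by Gronwall's inequality $y^j$ is bounded in $Y$. Along a subsequence,
$$\lambda^j\rightharpoonup^*\lambda\ \text{ in }L^\infty,\qquad \mu_d^j\rightharpoonup\mu_d\ \text{ in }L^2(H),\qquad y^j\rightharpoonup y\ \text{ in }Y.$$
The states converge strongly in $L^2(X)$ and in $C([0,T];H)$.

For every $\phi\in L^2(H)$,

$$\liminf_j\int_0^T\lambda_d^j|u_d^j|^2dt\ge\int_0^T\big(2(\mu_d,\phi)-\lambda_d|\phi|^2\big)dt .$$

Large multiples of $\mu_d\chi_{\{\lambda_d=0\}}$ show that $\mu_d=0$ on $\{\lambda_d=0\}$. We may therefore write $\mu_d=\lambda_du_d$. Taking $\phi=u_d\chi_{\{|u_d|\le M\}}$ and letting $M\to\infty$ shows that the cost of $(y,\lambda,u)$ is at most $J^*$.

Equation (5a) and the identity $\int\lambda_d^j\operatorname{dist}(Sy^j,K_d)\,dt=0$ pass to the limit. Hence $(Sy,\lambda)$ is a pattern. By (4), condition (5b) is equivalent to

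$$(b_d,\mu^j_d)-\lambda_d^jc_d(y^j)=(\pi_d\circ Sy^j)'.$$

Since $c_d(y^j)\to c_d(y)$ in $L^2(0,T)$ and $Sy^j\to Sy$ uniformly, this identity passes to the limit in distributions. Using (4) again gives (5b) for the limit. □

## 4. Optimality conditions

The Hamiltonian of mode $d$, without the tracking term, is

$$\mathcal H_d(y,p,u)=\tfrac\gamma2|u|^2+\big(p,F_d(y)+B_du-Ay\big).$$

For $y\in H_{1-\beta/2}$ and $p\in H_{\beta/2}$ we read $(p,Ay)$ as $(A^{\beta/2}p,A^{1-\beta/2}y)$. With our sign convention the Hamiltonian is minimized. Given a state $y$ and an adjoint state $q$, the *tangential Hamiltonian* is

$$h_d(t)=\min\big\{\mathcal H_d(y(t),q(t),u)\ :\ u\in H,\ (b_d,u)=c_d(y(t))\big\}.\tag{9}$$

The minimum is taken over the controls that keep the sensor at rest.

**Theorem 1 (Hybrid maximum principle).** *Let Assumption 1 hold. Let $(y,\lambda,u)$ be a strong local minimizer of (1) or of (6), and let $s=Sy$. Then there are*
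$$q\in L^2(H_\beta)\cap H^1(H_{\beta-1}),\qquad \nu_1,\dots,\nu_D\in L^2(0,T),\qquad E\in W^{1,1}(0,T)$$
*such that the following holds with $p_d=q+\nu_d\sigma$ and $\nu=\sum_d\lambda_d\nu_d$.*

i) *The adjoint state solves*

$$-q'+Aq=y-y_{dis}+\sum_d\lambda_dF_d'(y)^*p_d-\nu A\sigma,\qquad q(T)=0.\tag{10}$$

ii) *Almost everywhere on $\{\lambda_d>0\}$ we have $u_d=-B_d^*p_d/\gamma$ and*
$$\mathcal H_d(y,p_d,u_d)=\min_{\tilde u\in H}\mathcal H_d(y,p_d,\tilde u)=E.$$

iii) *$E'=-(y-y_{dis},y')$ almost everywhere.*

iv) *$\int_0^T\nu\,(\hat s-s)'\,dt\le0$ whenever $(\hat s,\lambda)$ is a pattern.*

v) *For every $\delta>0$, the functions $s'$, $\nu_d$ and $|u_d|\chi_{\{\lambda_d>0\}}$ are essentially bounded on $[\delta,T]$. Moreover $y\in C((0,T];H_{1-\beta/2})$, $q\in C((0,T];H_{\beta/2})$ and $h_d\in C((0,T])$.*

vi) *For every $d$,*

$$E(t)\le h_d(t)\qquad\text{for all }t\in(0,T]\text{ with }s(t)\in K_d,\tag{11}$$

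$$\frac{\gamma}{2m_d}(s')^2=h_d-E\qquad\text{a.e. on }\{\lambda_d>0\}.\tag{12}$$

**Remark 1.** Small smooth perturbations of $s$ in iv) give the following properties. The function $\nu$ is constant on each interval without contact times, and it vanishes on such an interval if the interval contains $T$. On an open interval with $\lambda_d=1$, it is nonincreasing if $s>\theta_{d-1}$ there, and nondecreasing if $s<\theta_d$ there.

For an ordinary process, $p=q+\nu\sigma$ satisfies
$$-p'+Ap=y-y_{dis}+F'_{d(t)}(y)^*p-\nu'\sigma$$
in distributions. Here $\nu'$ is supported in the set of contact times. It takes the place of the finitely many jumps in the classical principle. Note also that (11) applies to an adjacent mode even if the minimizer never uses it.

For the rest of this section we fix a strong local minimizer, represented as in Lemma 2.

### 4.1. The adjoint state and a time transformation

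Define

$$\kappa_d=\frac{\gamma c_d(y)+(q,B_db_d)}{m_d},\qquad \nu_d=-\kappa_d-\frac{\gamma s'}{m_d}.\tag{13}$$

With this substitution, the right-hand side of (10) is an affine function of $q\in H$ with values in $H_{\beta-1}$. It is uniformly Lipschitz, and its value at $q=0$ lies in $L^2(H_{\beta-1})$. By (2), $e^{-tA}$ maps $H_{\beta-1}$ to $H$ with norm at most $Ct^{\beta-1}$. The argument of Lemma 1, applied backward in time in $L^2(H)$, gives a unique solution $q$. The mapping properties of $\Lambda$ give its asserted regularity.

Put $G_d(y,v,w)=L_d(y,v,w)+(q(t),f_d(y,v,w))$. By (5b) and (13),
$$(\gamma u_d+B_d^*q,b_d)=-m_d\nu_d.$$
Consequently, at $(y,s',w_d)$ and for $\omega\perp b_d$,

$$\partial_yG_d\,\eta=(p_d,F_d'(y)\eta)-\nu_da(\eta),\qquad\partial_vG_d=-\nu_d,\qquad\partial_wG_d\,\omega=(\gamma w_d+B_d^*q,\omega).\tag{14}$$

Testing (10) with $\eta\in Y$, $\eta(0)=0$, yields

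$$\int_0^T\Big[(y-y_{dis},\eta)+\sum_d\lambda_d\,\partial_yG_d\,\eta\Big]dt=\int_0^T(q,\eta'+A\eta)\,dt.\tag{15}$$

We define

$$E:=\sum_d\lambda_d\mathcal H_d(y,p_d,u_d)=\sum_d\lambda_dL_d+(q,y')+\nu s'\in L^1(0,T),$$

where the second expression follows from (5a) and (5b).

**Lemma 4.** *Statements iii) and iv) hold. Almost everywhere on $\{\lambda_d>0\}$ we have $w_d=w_d^*:=-P_dB_d^*q/\gamma$ and $u_d=-B_d^*p_d/\gamma$.*

*Proof.* Let $(\hat s,\lambda)$ be a pattern and $\xi=\hat s-s$. Let $\omega_d\in L^2(b_d^\perp)$ and $Z\in C_c^\infty(0,T)$. For small $\varepsilon$ put $t_\varepsilon(\tau)=\tau+\varepsilon Z(\tau)$ and $z_\varepsilon=1+\varepsilon Z'$. Consider

$$\tilde y'+z_\varepsilon A\tilde y=z_\varepsilon\sum_d\lambda_df_d\Big(\tilde y,\frac{s'+\varepsilon\xi'}{z_\varepsilon},w_d+\varepsilon\omega_d\Big),\qquad\tilde y(0)=y_0.\tag{16}$$

The residual is a $C^1$ function of $(\varepsilon,\tilde y)\in\mathbb R\times Y$ with values in $L^2(H)$, because $f_d$ is affine in $(v,w)$ and $Y\subset C([0,T];V)$. By Lemma 1, its derivative with respect to $\tilde y$ at $(0,y)$ is an isomorphism from $\{\eta\in Y:\eta(0)=0\}$ onto $L^2(H)$. The implicit function theorem gives solutions $\tilde y_\varepsilon=y+\varepsilon\eta+o(\varepsilon)$ in $Y$, where

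$$\eta'+A\eta=Z'y'+\sum_d\lambda_d\big[\partial_yf_d\,\eta+\partial_vf_d\,(\xi'-Z's')+\partial_wf_d\,\omega_d\big].$$

For small $\varepsilon\ge0$, the pair $(s+\varepsilon\xi,\lambda)\circ t_\varepsilon^{-1}$ is a pattern. It is ordinary if $(s,\lambda)$ is, since $(1-\varepsilon)R^{-1}(d)+\varepsilon K_d\subset R^{-1}(d)$ for $0\le\varepsilon<1$. Together with $(w_d+\varepsilon\omega_d)\circ t_\varepsilon^{-1}$, it generates through (8) the state $y_\varepsilon=\tilde y_\varepsilon\circ t_\varepsilon^{-1}$.

We have $y_\varepsilon\to y$ in $C([0,T];H)$, and
$$(y_\varepsilon-y)/\varepsilon\to\eta-Zy'\quad\text{in }L^2(H).$$
Here we use $(y\circ t_\varepsilon^{-1}-y)/\varepsilon\to-Zy'$. This is clear for $C^1$ functions. It extends by density, because the difference quotients are uniformly bounded operators from $H^1(H)$ to $L^2(H)$.

The control cost of the new process is $\int z_\varepsilon\sum_d\lambda_dL_d\,d\tau$, with the arguments of (16). Minimality gives

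$$0\le\int_0^T\Big[(y-y_{dis},\eta-Zy')+\sum_d\lambda_d\big(Z'L_d+\partial_yL_d\,\eta+\partial_vL_d\,(\xi'-Z's')+\partial_wL_d\,\omega_d\big)\Big]dt.$$

We eliminate $\eta$ by (15) and use (14). The result is

$$0\le\int_0^T\Big[Z'E-Z\,(y-y_{dis},y')-\nu\xi'+\sum_d\lambda_d(\gamma w_d+B_d^*q,\omega_d)\Big]dt.\tag{17}$$

The three variations are independent, and $Z$ and $\omega_d$ may be replaced by their negatives. This proves iii), iv) and $w_d=w_d^*$.

The last identity says that $P_d(\gamma u_d+B_d^*p_d)=0$. The component of $\gamma u_d+B_d^*p_d$ along $b_d$ vanishes by (13). □

From now on $E$ denotes its continuous representative, and we take $w_d=w_d^*$ on all of $(0,T)$. The minimum in (9) is attained at $U_d(y,0,w_d^*)$. Expansion in $v$ gives

$$G_d(y,v,w_d^*)-(q,Ay)=h_d+\kappa_dv+\frac{\gamma v^2}{2m_d}.\tag{18}$$

Setting $v=s'$ and adding $\nu_ds'$, we obtain

$$\mathcal H_d(y,p_d,u_d)=h_d-\frac{\gamma (s')^2}{2m_d},\qquad E=\sum_d\lambda_d\Big(h_d-\frac{\gamma (s')^2}{2m_d}\Big)\quad\text{a.e.}\tag{19}$$

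### 4.2. Boundedness of the control

So far $h_d$ is only known to be integrable, so (19) does not bound $s'$ directly. We close the estimate using the smoothing of both the state equation and the adjoint equation.

**Lemma 5.** *Statement v) holds, and $\kappa_d\in C((0,T])$.*

*Proof.* Let $\Phi=1+|y|_{1-\beta/2}+|q|_{\beta/2}\in L^2(0,T)$. By (18) with $v=0$, we have $|h_d|\le C\Phi^2$. Since $E$ is bounded, (19) gives $|s'|\le C\Phi$. Then (13) and Lemma 4 give $|\nu_d|+|u_d|\le C\Phi$.

It follows that the right-hand side of (5a) is bounded by $C\Phi$ in $H$. The right-hand side of (10), apart from $y-y_{dis}$, is bounded by $C\Phi$ in $H_{\beta-1}$. The term $y-y_{dis}$ contributes to $q$ an element of $C([0,T];V)$. Variation of constants and (2) now yield

$$\Phi\le\Phi_0+\mathcal K\Phi,\qquad\Phi_0(t)=Ct^{-(1-\beta)/2},\qquad(\mathcal K\phi)(t)=C\int_0^T|t-\tau|^{\beta/2-1}\phi(\tau)\,d\tau.\tag{20}$$

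As $\mathcal K$ preserves order, $\Phi\le\sum_{i<j}\mathcal K^i\Phi_0+\mathcal K^j\Phi$ for every $j$. By Young's inequality, $\mathcal K$ maps $L^{r_1}$ into $L^{r_2}$ when $0\le1/r_1-1/r_2<\beta/2$. Thus $\mathcal K^j\Phi\in L^\infty$ for large $j$.

Moreover, $\mathcal K$ preserves the class of integrable functions that are bounded on every $[\delta,T]$, as one sees by splitting the integral at $\delta/2$. Hence $\Phi$ is bounded on every $[\delta,T]$, and the asserted bounds follow.

For $t>\delta$, the state is the sum of $e^{-(t-\delta)A}y(\delta)$ and a convolution of a bounded function with a kernel in $L^1(0,T;\mathcal L(H,H_{1-\beta/2}))$. Both terms are continuous in $H_{1-\beta/2}$. The same argument applies to $q$, with the spaces $H_{\beta-1}$ and $H_{\beta/2}$. Continuity of $\kappa_d$ and $h_d$ follows from (13) and (18). □

### 4.3. Insertion of a mode

**Lemma 6.** *Inequality (11) holds.*

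*Proof.* Let $t_0\in(0,T]$ and $s(t_0)\in K_{\bar d}$. Fix $\vartheta\in(0,1)$ and $\varsigma>0$. For small $\delta$ let $I=[t_0-\delta,t_0]$. We modify the pattern on $I$ only.

On $[t_0-\delta,t_0-\vartheta\delta]$ we run through the old pattern faster:

$$(\hat s,\hat\lambda)(t)=(s,\lambda)\Big(t_0-\delta+\frac{t-t_0+\delta}{1-\vartheta}\Big).$$

On $(t_0-\vartheta\delta,t_0)$ we put $\hat\lambda_{\bar d}=1$ and

$$\hat s(t)=s(t_0)\pm\varsigma\operatorname{dist}\big(t,\{t_0-\vartheta\delta,t_0\}\big).$$

The sign is chosen so that these values lie in the interior of $K_{\bar d}$. Then $(\hat s,\hat\lambda)$ is a pattern, and it is ordinary if $(s,\lambda)$ is. Let $\hat y=y+\eta$ and $\hat J$ be the state and the cost generated by this pattern and the controls $w_d^*$. All limits below are taken as $\delta\to0$, with $\vartheta$ and $\varsigma$ fixed.

By Lemma 5, the function

$$k=\sum_d\big[\hat\lambda_df_d(y,\hat s',w_d^*)-\lambda_df_d(y,s',w_d^*)\big]\tag{21}$$

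is bounded in $H$ uniformly in $\delta$, and it vanishes outside $I$. Let $\beta_0=\min\{\beta,1/2\}$ and $X_0=H_{1-\beta_0}\subset X\cap V$. We have $|\eta'+A\eta-k|\le C|\eta|_{X_0}$. Lemma 1, applied with $\beta_0$, shows that $\eta=0$ before $t_0-\delta$ and

$$\|\eta\|_{L^\infty(X_0)}=O(\delta^{\beta_0}),\qquad\|\eta\|_{L^1(X_0)}=O(\delta).\tag{22}$$

In particular $\hat J\ge J$ for small $\delta$.

Write $G(x)=\sum_d\lambda_dG_d(x,s',w_d^*)$ and $\hat G(x)=\sum_d\hat\lambda_dG_d(x,\hat s',w_d^*)$. From (8) and (15),

$$\hat J-J=\tfrac12\|\eta\|^2+\int_I\big[\hat G(y)-G(y)\big]dt+\int_0^T\big[\hat G(\hat y)-\hat G(y)-G'(y)\eta\big]dt.$$

The first term is $o(\delta)$ by (22). On $I$, the last integrand is $O(\delta^{\beta_0})$. On $(t_0,T)$ we have $\hat G=G$. There $G(x)$ is a polynomial of degree two in $a(x)$ and the $F_d(x)$, with bounded coefficients. Each $F_d$ is uniformly differentiable along the compact set $y([0,T])\subset V$. The last integrand is therefore $o(1)|\eta|_{X_0}$, uniformly on $(t_0,T)$. By (22), the last integral is $o(\delta)$.

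In the remaining integral we use (18) and replace $h_d$ and $\kappa_d$ by their values at $t_0$. The error is $o(\delta)$. The terms with $\kappa_d$ then cancel, since (4) gives $\int_I\hat\lambda_d\hat s'=\int_I\lambda_ds'$. Put
$$\bar h=\sum_d\lambda_dh_d(t_0),\qquad W=\sum_d\lambda_d\frac{\gamma(s')^2}{2m_d}.$$
Compression multiplies the integral of $\bar h$ by $1-\vartheta$ and that of $W$ by $(1-\vartheta)^{-1}$. Hence

$$\hat J-J=-\vartheta\int_I(\bar h-W)\,dt+\frac{\vartheta^2}{1-\vartheta}\int_IW\,dt+\vartheta\delta\Big(h_{\bar d}(t_0)+\frac{\gamma\varsigma^2}{2m_{\bar d}}\Big)+o(\delta).$$

By (19), $\bar h-W=E(t_0)+o(1)$ a.e. on $I$, uniformly. Also $W\le C$ on $I$, with $C$ independent of $\vartheta$ and $\varsigma$. Dividing by $\vartheta\delta$ and letting $\delta\to0$ gives

$$0\le h_{\bar d}(t_0)-E(t_0)+\frac{C\vartheta}{1-\vartheta}+\frac{\gamma\varsigma^2}{2m_{\bar d}}.$$

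Now let $\vartheta$ and $\varsigma$ tend to zero. □

*Proof of Theorem 1.* It remains to prove (12) and the value of the Hamiltonian in ii). Outside the contact times only one mode is active, and (12) is (19). At almost every contact time $s'=0$, so $E=\sum_d\lambda_dh_d$. By (11), this forces $h_d=E$ for every active mode. Thus (12) holds, and (19) completes the proof of ii). □

## 5. Switching structure and approximation

### 5.1. Accumulation of switches

If the mode of a pure process agrees a.e. on an interval with a piecewise constant function, we call the jumps of that function *switches*.

**Definition 3.** A time $t\in(0,T]$ is *degenerate* for a strong local minimizer if, for some $d$,

$$s(t)=\theta_d\qquad\text{and}\qquad h_d(t)=h_{d+1}(t)=E(t).$$

**Theorem 2.** *In the setting of Theorem 1 the following holds.*

i) *Every nondegenerate $t_0\in(0,T]$ has a neighborhood in which the process is pure and has at most two switches.*

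ii) *Let $t_0\in(0,T)$, $s(t_0)=\theta_d$ and $E(t_0)<\min\{h_d(t_0),h_{d+1}(t_0)\}$. Then $t_0$ is an isolated contact time, and $s'(t_0-)\,s'(t_0+)>0$.*

iii) *If $Sy_0\notin\Theta$ and no time is degenerate, the process is pure with finitely many switches.*

*Proof.* In i) we may assume $s(t_0)=\theta_d$. By (11) and nondegeneracy, $h_{\bar d}(t_0)>E(t_0)$ for some $\bar d\in\{d,d+1\}$. Choose an interval $I\ni t_0$, open relative to $(0,T]$, on which $h_{\bar d}>E$ and $\theta_{d-1}<s<\theta_{d+1}$.

By (12), $\lambda_{\bar d}=0$ at almost every contact time in $I$. Thus mode $\bar d$ is used on
$$O=\{t\in I:s(t)\in\operatorname{int}K_{\bar d}\},$$
and the other mode is used a.e. on $I\setminus O$.

On each component of $O$ the function $\nu$ is constant by Remark 1. Hence
$$s'=-m_{\bar d}(\nu+\kappa_{\bar d})/\gamma\tag{23}$$
is continuous there, and by (12) it has no zero. By Rolle's theorem, no component lies between two contact times that are its endpoints. Every component therefore shares an endpoint with $I$, which proves i).

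In ii) this argument applies to both modes, and we may take $I$ open in $\mathbb R$. The contact times in $I$ then form a null set. A second contact time would produce a component of the excluded type, so $t_0$ is isolated. By (23) and (12), the one-sided derivatives exist and are nonzero.

Suppose that $s<\theta_d$ on both sides of $t_0$. Then $s'(t_0-)>0>s'(t_0+)$, so $\nu$ jumps upward by (23). This contradicts Remark 1. The case $s>\theta_d$ on both sides is symmetric. Hence $s$ crosses the threshold.

Statement iii) follows from i) by compactness, since the mode is constant near $t=0$. □

### 5.2. Convergence of the time transformation method

Divide $[0,T]$ into $N$ closed major intervals $I_1,\dots,I_N$ of equal length. Let $J_N$ be the infimum of $J$ over pure processes with at most two switches in the interior of each $I_i$.

This value controls the problem with vanishing constraints [11, (9)]. By the change of time used there, each feasible point of that problem gives a pure process of equal cost. If the integer control function runs through $1,\dots,D$ three times on every major interval, all processes admitted for $J_N$ arise in this way. The optimal value of [11, (9)] then lies in $[J^*,J_N]$.

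**Theorem 3.** *Under Assumption 1, the infimum of (1) equals $J^*$. There are constants $C$ and $N_0$, depending on the data, such that*

$$0\le J_N-J^*\le CN^{-\beta}\qquad\text{for }N\ge N_0.\tag{24}$$

*If $Sy_0\notin\Theta$ and some global minimizer of (6) has no degenerate time, then $J_N=J^*$ for all large $N$.*

*Proof.* Take a global minimizer of (6), with $w_d=w_d^*$. For large $N$, its signal $s$ meets at most one threshold on each $I_i$.

*Rounding.* Suppose that $s$ meets $\theta_d$ on $I_i$. Let $I_i'$ be the interval between the first and the last contact time in $I_i$. On $I_i'$ set $\hat s=\theta_d$. Split $I_i'$ into two intervals of lengths $\int_{I_i'}\lambda_d$ and $\int_{I_i'}\lambda_{d+1}$, carrying the modes $d$ and $d+1$ respectively. If a part of $I_i$ precedes $I_i'$, put its mode first. Leave the pattern unchanged elsewhere.

The new pattern $(\hat s,\hat\lambda)$ is pure and has at most two switches inside each $I_i$. By construction and (4),

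$$\int_{I_i}(\hat\lambda_d-\lambda_d)\,dt=0,\qquad\int_{I_i}(\hat\lambda_d\hat s'-\lambda_ds')\,dt=0,\qquad\hat\lambda_d(\hat s')^2\le\lambda_d(s')^2\tag{25}$$

for all $i$ and $d$. Let $\hat y=y+\eta$ be the state generated by this pattern and the controls $w_d^*$.

*Interval means.* Let $\Pi$ replace a function by its means over the $I_i$. We use the interpolation inequalities
$$|x|_X\le|x|_1^{1-\beta}|x|^\beta,\qquad |x|\le|x|_\beta^{1-\beta}|x|_{\beta-1}^\beta.$$
With the inequalities of Hölder and Poincaré in time, they give
$$\|y-\Pi y\|_{L^2(X)}+\|q-\Pi q\|\le CN^{-\beta}.$$
The functions $U_d^0=U_d(y,0,w_d^*)$ and $f_d^0=f_d(y,0,w_d^*)$ are Lipschitz functions of $(y,q)\in X\times H$. Since $\Pi$ gives the best piecewise constant approximation,

$$\|U_d^0-\Pi U_d^0\|+\|f_d^0-\Pi f_d^0\|\le CN^{-\beta}.\tag{26}$$

*State error.* Define $k$ by (21) and split it as $k=k_1+k_2$, where

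$$k_1=\sum_d\Big[(\hat\lambda_d-\lambda_d)\Pi f_d^0+(\hat\lambda_d\hat s'-\lambda_ds')\frac{B_db_d}{m_d}\Big],\qquad k_2=\sum_d(\hat\lambda_d-\lambda_d)(f_d^0-\Pi f_d^0).$$

Then $\|k_1\|\le C$ and $\|k_2\|\le CN^{-\beta}$. By (25), $k_1$ has mean zero on each $I_i$, so $\psi(t)=\int_0^tk_1$ satisfies $\|\psi\|\le C/N$.

Integration by parts gives $\Lambda k_1=\psi-A\Lambda\psi$. Therefore $\|\Lambda k_1\|\le C/N$, while $\|\Lambda k_1\|_{L^2(H_1)}\le C$. By interpolation, $\|\Lambda k_1\|_{L^2(X)}\le CN^{-\beta}$. The same bound holds for $\Lambda k_2$. Lemma 1 now gives $\|\eta\|_{L^2(X)}\le CN^{-\beta}$.

*Cost error.* Replacing $\hat y$ by $y$, both in the tracking term and in $L_d$, changes the new cost by $O(N^{-\beta})$. After this replacement, the excess over $J^*$ is

$$\frac\gamma2\sum_d\int_0^T\Big[(\hat\lambda_d-\lambda_d)|U_d^0|^2+\frac2{m_d}(\hat\lambda_d\hat s'-\lambda_ds')(U_d^0,b_d)+\frac{\hat\lambda_d(\hat s')^2-\lambda_d(s')^2}{m_d}\Big]dt.$$

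The last term is nonpositive. By (25), we may subtract $|\Pi U_d^0|^2$ from $|U_d^0|^2$ in the first term, and $\Pi U_d^0$ from $U_d^0$ in the second. Both are then $O(N^{-\beta})$ by (26). This proves (24).

*Ordinary processes.* Fix $N$. On each of the finitely many subintervals constructed above, add to $\hat s$ a tent of slope $\varsigma$ pointing into the interior of the interval $K_d$ of its mode, as in Lemma 6. For small $\varsigma$ the resulting pattern has finitely many contact times, so it is ordinary. As $\varsigma\to0$, the signals converge in $H^1(0,T)$. By Lemma 1 the states converge in $L^2(X)$, and so the costs converge. Letting $N\to\infty$ shows that the infimum of (1) is $J^*$.

The last assertion follows from Theorem 2 iii). □

### 5.3. Ordered actuators

We now consider devices whose actuator weakens as the sensor value rises.

**Corollary 1.** *In addition to Assumption 1, let $F_d=0$ and $B_du=\alpha_du$, where $\alpha_d\in L^\infty(\Omega)$ and $|\alpha_1(x)|\ge\dots\ge|\alpha_D(x)|$ a.e.*

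i) *Problem (1) has a global minimizer.*

ii) *Suppose that all these inequalities are strict a.e., that $\sigma$ is an eigenfunction of $A$, and that neither $0$ nor $Sy_0$ lies in $\Theta$. Then every strong local minimizer is pure with finitely many switches, and $J_N=J^*$ for large $N$.*

iii) *Suppose that $A=-\Delta$, that $\sigma=1$, and that each inequality is strict a.e. on some ball. Then there is a residual set of targets in $L^2(Q)$, and likewise in $H^1(0,T;H)$, for which every strong local minimizer is pure with finitely many switches on each compact subinterval of $(0,T)$. This set does not depend on $y_0$, $\gamma$ or the thresholds.*

*Proof.* For i), take a minimizer of (6). Every active mode $d$ satisfies $d\ge R(s)$. Put
$$u=\sum_d\lambda_d\alpha_du_d/\alpha_{R(s)},$$
with $u=0$ where the denominator vanishes. This control makes the same state admissible for (1), and $|u|^2\le\sum_d\lambda_d|u_d|^2$ by convexity.

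Next let $t$ be degenerate, with $s(t)=\theta_d$. Let $v$ attain the minimum defining $h_{d+1}(t)$. Put $\tilde v=\alpha_{d+1}v/\alpha_d$, with $\tilde v=0$ where $\alpha_d=0$. Then $B_d\tilde v=B_{d+1}v$ and $|\tilde v(x)|\le|v(x)|$.

Since $h_d(t)=h_{d+1}(t)$, the function $\tilde v$ attains the minimum defining $h_d(t)$, and $|\tilde v(x)|=|v(x)|$ a.e. The first fact gives $\tilde v=-\alpha_d(q(t)+c\sigma)/\gamma$ for some $c\in\mathbb R$. The second then gives

$$\tilde v=0\quad\text{and}\quad q(t)+c\sigma=0\qquad\text{a.e. on }\{x:|\alpha_d(x)|>|\alpha_{d+1}(x)|\}.\tag{27}$$

In case ii), $\tilde v=0$ a.e., so $a(y(t))=(b_d,\tilde v)=0$. But $a(y(t))$ is a positive multiple of $\theta_d\ne0$. Hence no time is degenerate, and Theorems 2 and 3 apply.

In case iii), write $\Lambda^*k(t)=\int_t^Te^{-(\tau-t)A}k(\tau)\,d\tau$, so that
$$q=\Lambda^*y-\Lambda^*y_{dis}-\Lambda^*(\nu A\sigma).$$
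Since $y\in L^2(H_1)$, the first term takes values in $H_{3/2}\subset H^3_{loc}(\Omega)$. The functional $A\sigma$ vanishes on $C_c^\infty(\Omega)$. The third term therefore solves the homogeneous backward heat equation in $Q$ in distributions, and is smooth there.

Fix, for each inequality, a ball compactly contained in $\Omega$ on which it is strict. By (27), a degenerate time $t<T$ forces $\Lambda^*y_{dis}(t)\in H^3(\mathcal B)$ for one of these balls $\mathcal B$. It suffices to show that each set

$$\mathcal N_j=\big\{y_{dis}:\ \|\Lambda^*y_{dis}(t)\|_{H^3(\mathcal B)}\le j\text{ for some }t\in[0,T-1/j]\big\}$$

is closed and has empty interior, in either space of targets.

Closedness follows from the continuity of $\Lambda^*:L^2(H)\to C([0,T];H)$ and the lower semicontinuity of the $H^3(\mathcal B)$ norm.

Targets in $H^1(H_1)$ are dense in both spaces, and for them $\Lambda^*y_{dis}(t)\in H^3(\mathcal B)$ for all $t$. Choose a time independent $f\in H$ whose restriction is not in $H^1(\mathcal B)$. For every $t<T$,
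$$-\Delta\Lambda^*f(t)=f-e^{-(T-t)A}f\notin H^1(\mathcal B).$$
Thus $y_{dis}+\varepsilon f\notin\mathcal N_j$ for all these targets and all $\varepsilon\neq0$. Theorem 2 i) completes the proof. □

### 5.4. A family of explicit solutions

The next example lies in the linear setting of [11]. It shows that the irregular behavior admitted in Theorem 1 does occur at global minimizers.

**Example 2.** Let $\Omega=(0,\pi)$, $A=-\partial_x^2$, $\sigma=\sin$, $\gamma=1$, $F_d=0$, $D=2$ and $\theta_1=1$. Let $B_1$ and $B_2$ multiply by the characteristic functions of $(\pi/6,\pi/3)$ and $(2\pi/3,5\pi/6)$. Assumption 1 holds with $\beta=1$. Choose $\varphi_1\in C_c^\infty(\pi/6,\pi/3)$ with $S\varphi_1=1$, and put $\varphi_2(x)=\varphi_1(\pi-x)$.

Let $s\in C^\infty([0,T])$ be such that $r=s'+s$ vanishes at $T$. Let $y_0$ be the multiple of $\sigma$ with $Sy_0=s(0)$. Take a pattern $(s,\lambda)$ and a Lipschitz function $g$ with $|g|\le1$, such that $\lambda_1=1$ where $g<0$ and $\lambda_2=1$ where $g>0$.

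Since $A\sigma=\sigma$, the controls $u_d=r\varphi_d$ generate a process with $Sy=s$. With $g^\pm=\max\{\pm g,0\}$, define

$$p=-r\big((1-g^+)\varphi_1+(1-g^-)\varphi_2\big),\qquad y_{dis}=y+p'-Ap .$$

For any other process, we integrate by parts using $p(T)=0$ and apply
$$\tfrac12|\hat u_d|^2+(p,B_d\hat u_d)\ge-\tfrac12|B_dp|^2.$$
The active controls of the given process attain equality. We obtain

$$\hat J-J\ge\tfrac12\|\hat y-y\|^2+\tfrac12|\varphi_1|^2\int_0^Tr^2\big(\hat\lambda_1g^++\hat\lambda_2g^-\big)dt.\tag{28}$$

Thus $y$ is the unique optimal state of (6). We consider three choices.

a) *Arbitrary contact.* Take the ordinary pattern of $s$ and $g=\tanh((s-1)^3)$. Then $y_{dis}\in H^1(H)$, and $y$ is the unique optimal state of (1). Since $s$ is subject only to $r(T)=0$, it may have tangential contacts, sliding arcs, infinitely many crossings, or a Cantor set of contact times.

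b) *Nonexistence.* Let $s=1$ on an interval $I_0\Subset(0,T)$, and take $g=0$ and $\lambda_1=\lambda_2=1/2$ on $I_0$. There $y'+Ay$ is nonzero on both actuator regions, so $y$ is not the state of a pure process. By Theorem 3, problem (1) has no minimizer.

c) *Sharpness for $\beta=1$.* Let $s=1$ on an interval $I_0\Subset(0,T)$ of length $\ell\le1$, and put $N_j=2^{j^2}$. Choose disjoint subintervals of $I_0$ of lengths $2^{-j}\ell$, $j\ge1$. On the $j$th one, let $g$ run through $6N_j$ periods of a triangular wave with mean zero and slopes $\pm1$, starting at zero. Put $g=0$ elsewhere, and choose $\lambda$ on $I_0$ according to the sign of $g$.

A process admitted for $J_{N_j}$ has fewer than $3N_j$ switches. Its mode is therefore constant on at least $3N_j$ of these periods. Each of them contributes at least $c\,(2^{-j}/N_j)^2$ to (28), with $c>0$ independent of $j$. Hence
$$J_{N_j}-J^*\ge c\,4^{-j}/N_j,$$
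and (24) fails with any exponent larger than $1$.

## 6. Conclusion

Under Assumption 1, the implicitly switched problem has a maximum principle of its own, which requires no transversality and no bound on the number of switches. It identifies the positive times at which switches can accumulate. It also leads to an error bound for the time transformation method, and to exactness on fine grids when the initial sensor value is not a threshold and a minimizer has no degenerate time.

The argument needs unconstrained controls that act on the sensor in every mode. A mode in which the actuator is switched off completely is therefore not covered. Neither are several sensors, or sensor weights that lie in no space $H_\beta$ with $\beta>0$. We have shown optimality of the exponent in (24) only for $\beta=1$ and targets in $L^2(Q)$. We have not studied whether the multipliers of the penalized system [11, (71)] converge to those of Theorem 1.
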